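\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\fb}{\Sigma_{\rm fb}}
\newcommand{\on}{^{\otimes n}}

\begin{document}

\title{Simulating black box work extraction by measurement and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Work can be drawn from copies of an unknown quantum state by processing them
collectively, or by first measuring some of them and tuning a state-aware engine
to the outcome. For large systems the second route appears far weaker, since
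tomography can take exponentially many copies and measurements can leave quantum
information locked. Here, we show that every collective thermal engine on $n$
copies can be simulated by measurement and feedback, with a constant-factor loss
and a polynomial overhead in copies. If its entropy production $\Sigma$ satisfies
$\log\langle e^{\Sigma}\rangle\le\Delta$ throughout a black box of states, then one
joint measurement of ${\rm poly}(n,\Delta,1/\eta)$ copies selects a state-aware
engine whose mean entropy production on each further copy is at most
$3\Delta/n+\eta$. Neither bound depends on the dimension, the Hamiltonian, or the
size of the box. The result follows from a structure theorem: such a box is
fractionally covered by few relative entropy balls. When only the mean of $\Sigma$
is bounded, we obtain a weaker simulation, whose loss grows as the square root of
the system size. We also show that a superlinear overhead is necessary for any
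constant factor. The computational and energetic costs of the measurement are not
counted.
\end{abstract}

\maketitle

\paragraph{Introduction.---}
The free energy of a quantum state sets the work obtainable from many copies of
it~\cite{HO,BHORS}, and the standard protocols attain this value by using a
description of the state. Watanabe and Takagi introduced black box work extraction
to study what happens without that description: the state is only known to lie in
a given set~\cite{WT}. They were motivated by the concern that learning the state
first may consume too many copies, and they characterized the best
state-independent protocol through composite hypothesis testing.

For a fixed finite-dimensional system and infinitely many copies, the picture is
now complete at leading order. The free energy can be extracted universally, with
or without tomography~\cite{WT2}. Universality extends to processes, state
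transformations, and correlated sources~\cite{Faist,BW,BL}, although not to the
optimal reliability~\cite{Zeng}. These limits do not settle the original concern.
For the box of all states in dimension $d$, the cost of ignorance on $n$ copies is
asymptotically of order $d^2\log n$~\cite{Hayashi}, and $d$ is exponential in the
number of particles. For a structured box of many-body states, a collective engine
may perform well on a modest number of copies while tomography remains out of
reach. It is known that a learning algorithm yields a work extraction
protocol~\cite{ZZP,WT2}. We ask the converse: if a collective engine works well,
can one learn enough from a comparable number of copies to do without it?

Classically the answer is yes, by the chain rule that turns the redundancy of a
universal code into the risk of a predictor~\cite{YB}. The quantum chain rule
conditions on earlier copies kept in a quantum memory, so it produces no classical
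prediction. There are also reasons to expect a negative answer. Information in a
quantum memory can be almost entirely inaccessible to measurement~\cite{Lock}, and
other tasks on unknown states admit an exponential advantage of coherent processing
over estimation~\cite{LTHC}.

Here, we show that the answer is yes up to a constant factor, provided that the
dissipation of the collective engine is measured by an exponential moment and that
of the learned engine by its mean. The overhead in copies is polynomial, the bounds
are independent of the dimension, and the black box is arbitrary. To our knowledge,
no such converse was previously available. We also give a weaker converse that
needs only the mean dissipation, apply both to the guaranteed work of
Ref.~\cite{WT}, and show that the exact classical statement fails for quantum
states.

\paragraph{Collective engines.---}
We consider a system with a finite-dimensional Hilbert space $\mH$, Hamiltonian
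$H$, and Gibbs state $\tau$ at inverse temperature $\beta$. A black box is any
subset $S$ of the set $\mD(\mH)$ of states. The source emits identical
noninteracting copies of an unknown $\rho\in S$, and $H^{\times n}$ is the
Hamiltonian of $n$ of them. Logarithms are natural. We write
$L=\log\|\tau^{-1}\|_\infty$, so that $D(\rho\|\tau)\le L$ for every $\rho$, where
$D$ is the Umegaki relative entropy. For $m$ qubits with an extensive Hamiltonian
at fixed temperature, $L=O(m)$.

\begin{defn}\label{def:engine}
An \emph{$n$-copy engine} is a finite POVM $\{T_w\}$ on $\mH\on$, whose outcome $w$
is the extracted work, such that $[T_w,H^{\times n}]=0$ and
$\sum_we^{\beta w}\Tr[\tau\on T_w]\le1$.
\end{defn}

These conditions express time-translation covariance and the Jarzynski relation.
They hold for the work statistics of thermal operations coupled to a
translation-invariant weight~\cite{AMOP}.

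Write $\rho\on=\sum_i\lambda_i|i\rangle\langle i|$ and
$\tau\on=\sum_E\tau_E\Pi_E$, where $\Pi_E$ are the energy projectors. The
trajectory $(i,E,w)$ has probability $\lambda_i\langle i|\Pi_ET_w|i\rangle$ and
entropy production
\begin{equation}
\Sigma=\log\lambda_i-\log\tau_E-\beta w .
\end{equation}
Its mean
$\langle\Sigma\rangle_\rho=nD(\rho\|\tau)-\beta\langle w\rangle_\rho$ is the
dissipated work in units of $k_BT$. For $s>0$ we define
\begin{equation}
\Delta_s(\rho)=\frac1s\log\langle e^{s\Sigma}\rangle_\rho .
\end{equation}
This quantity decreases to the mean as $s\to0$. It also controls fluctuations:
$\Sigma$ exceeds $\Delta_s(\rho)+x$ with probability at most $e^{-sx}$.

\paragraph{Feedback engines.---}
The state-aware engine designed for a full-rank state $z$ quenches the Hamiltonian
to $-\beta^{-1}\log z$, thermalizes the system, and returns isothermally to $H$.
On one copy of $\rho$ it yields the mean work~\cite{KW,RG}
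\begin{equation}\label{eq:mismatch}
\beta\langle w\rangle=D(\rho\|\tau)-D(\rho\|z).
\end{equation}
We call $z$ a \emph{design}. The quench needs a phase reference if $[z,H]\neq0$.
Appendix~\ref{app:model} shows that engines in the sense of
Definition~\ref{def:engine} attain Eq.~\eqref{eq:mismatch} on blocks, up to the
pinching correction that is also present for a known state.

\begin{defn}
A \emph{feedback engine with $N$ samples} is a joint measurement of
$\rho^{\otimes N}$ whose outcome is a design $\hat z$, to be used on all further
copies. Its dissipation per copy is $\fb(\rho)=\E\,D(\rho\|\hat z)$, where the
expectation is over the outcome.
\end{defn}

The measurement is a one-time calibration, after which only a classical record is
kept. We count the copies it consumes and place no other restriction on it.

\paragraph{Simulation by measurement and feedback.---}
Our main result compares the two kinds of engines.
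(Proof in Appendix~\ref{app:main}.)

\begin{thm}\label{thm:main}
Let $s,\eta\in(0,1]$, and consider an $n$-copy engine with
$\Delta_s(\rho)\le\Delta$ for all $\rho$ in a black box $S$. There is a feedback
engine such that
\begin{equation}\label{eq:main}
\fb(\rho)\le\Big(2+\frac1s\Big)\frac{\Delta_s(\rho)}{n}+\eta
\end{equation}
for all $\rho\in S$, with
\begin{equation}\label{eq:N}
N=O\Big(\frac{K^4}{\eta^{2}}\log^2\frac K\eta\Big),\qquad
K=n\Delta+\log\frac4\eta .
\end{equation}
The implicit constant is universal. If $\Delta$ is replaced by $nL$ in
Eq.~\eqref{eq:N}, then Eq.~\eqref{eq:main} can be achieved for all
$\rho\in\mD(\mH)$, with no bound assumed on $\Delta_s$.
\end{thm}

For example, suppose that an engine on ${\rm poly}(m)$ copies of an $m$-qubit
system wastes a vanishing fraction of an extensive free energy, in the sense that
$\Delta_s/n=o(m)$ for some fixed $s>0$. Then a feedback engine with
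${\rm poly}(m)$ samples also wastes a vanishing fraction on average.

The theorem cannot be proved through tomography. Take $H=0$, and let $S$ contain
all pure states that lie in one of many orthogonal subspaces of dimension
$2^{\sqrt m}$. An engine on $m$ copies dissipates $O(\sqrt m)$ per copy, whereas
tomography takes $\Omega(2^{\sqrt m})$ copies. In this example it is clear what to
learn, namely the subspace. In general the measurement has to separate a learnable
part of the state from a remainder that is cheap to waste, and it is not evident
that such a separation exists.

\paragraph{Structure of black boxes with low dissipation.---}
We now show that it does. Let
\begin{equation}
\Dt_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log\Tr
\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,
\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha
\end{equation}
be the sandwiched R\'enyi divergence, with $\Dt_\infty=D_{\max}$. Every engine
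determines a state $\sigma$ on $\mH\on$ with
$\Dt_{1+s}(\rho\on\|\sigma)\le\Delta_s(\rho)$ for $s\le1$
(Appendix~\ref{app:model}). This state may be entangled across all the copies. The
next theorem replaces it with single-copy designs.
(Proof in Appendix~\ref{app:cover}.)

\begin{thm}\label{thm:cover}
Let $s\in(0,\infty]$, and let $\sigma$ be a full-rank state with
$\Dt_{1+s}(\rho\on\|\sigma)\le\Delta$ for all $\rho\in S$. Put
$r=(2+1/s)\Delta/n$. For every $\eta>0$ there is a probability measure $\mu$ on
$\mD(\mH)$ such that, for all $\rho\in S$,
\begin{equation}\label{eq:cover}
\mu\{z: D(\rho\|z)\le r+\eta\}\ge\frac{\eta}{r+\eta}\,e^{-n\Delta}.
\end{equation}
\end{thm}

Thus, for any given $\rho\in S$, a random list of roughly $e^{n\Delta}$ designs
is likely to contain a good one. In the language of data compression, a universal
quantum code can be replaced by a classical header followed by a memoryless code.

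The proof is an iteration on a prior over $S$. The state $\sigma$ proposes a design
for the next copy. If the design is poor on average, we find a single operator
that exposes this for a sizable part of the prior. We then reweight the prior and
condition $\sigma$ on that operator. If this happened $n$ times, the product of
the operators would violate the bound on $\Dt_{1+s}$. The strategy is related to
learning by postselection~\cite{Aaronson}, to conditioning in de Finetti
theorems~\cite{BH}, and to reweighting by high moments~\cite{BKS}. The multivariate
Golden--Thompson inequality~\cite{SBT} lets us carry it out for the Umegaki
relative entropy with no dimensional loss. Theorem~\ref{thm:main} then follows by
selecting from the list with quantum threshold search~\cite{BO}.

\paragraph{Simulation from the mean dissipation.---}
The factor in Eq.~\eqref{eq:main} diverges as $s\to0$. The reason is that the
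iteration conditions on rare events, which the mean of $\Sigma$ does not control.
A modified iteration tracks how such conditioning disturbs the remaining copies,
and needs no assumption on the fluctuations.
(Proof in Appendix~\ref{app:mean}.)

\begin{thm}\label{thm:mean}
Consider an $n$-copy engine with $\langle\Sigma\rangle_\rho\le n\delta$ for all
$\rho\in S$. There is a feedback engine with ${\rm poly}(n,L)$ samples such that,
for all $\rho\in S$,
\begin{equation}\label{eq:mean}
\fb(\rho)\le210\,(\delta+5)\sqrt L .
\end{equation}
\end{thm}

For $m$ qubits with $L=O(m)$, a mean collective dissipation of $o(\sqrt m)$ per
copy therefore implies a feedback dissipation of $o(m)$.

\paragraph{Guaranteed work.---}
Both results apply to the figure of merit of Ref.~\cite{WT}, even under all
Gibbs-preserving operations. It was shown there that work $W\ge0$ can be extracted
with error $\varepsilon$ from $\{\rho\on:\rho\in S\}$ exactly when some test
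$0\le T\le I$ satisfies
\begin{equation}\label{eq:test}
\Tr[\tau\on T]\le e^{-\beta W},\quad
\inf_{\rho\in S}\Tr[\rho\on T]\ge1-\varepsilon .
\end{equation}
This gives the following. (Proof in Appendix~\ref{app:work}.)

\begin{cor}\label{cor:work}
Suppose that a Gibbs-preserving operation extracts work $W\geq0$ with error
$\varepsilon$ from $\{\rho\on:\rho\in S\}$.

(a) Let $s\in(0,\infty]$ and $\varepsilon\le e^{-s\beta W}$, which means
$\varepsilon=0$ if $s=\infty$. Put
\[
\delta=\sup_{\rho\in S}D_{\max}(\rho\|\tau)-\frac{\beta W}{n}+\frac{3+2/s}{n}.
\]
For $\eta\in(0,1]$, some feedback engine has $\fb\le(2+1/s)\delta+\eta$ on $S$,
with $N$ as in Eq.~\eqref{eq:N} for $\Delta=n\delta$.

(b) For any $\varepsilon\in[0,1]$, the conclusion of Theorem~\ref{thm:mean} holds
with
\[
\delta=\sup_{\rho\in S}D(\rho\|\tau)-(1-\varepsilon)\frac{\beta W}{n}+\frac1n .
\]
\end{cor}

For a box of pure states and $H=0$, both suprema equal the free energy $\log d$.
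Part (a) then says that feedback wastes on average at most twice what the best
zero-error collective protocol wastes, up to $\eta+O(1/n)$ per copy.

\paragraph{Necessity of the overhead.---}
For classical systems, the chain rule gives factor one with fewer than $n$
samples. Neither feature survives in the quantum case.
(Proof in Appendix~\ref{app:lower}.)

\begin{pro}\label{pro:lower}
Fix $C\ge1$ and $\theta>1$ with $C(\theta-1)<\theta$. Let $H=0$, and let $S$ be the
set of pure states in dimension $d=\lceil n^\theta\rceil$. There is an $n$-copy
engine whose entropy production on $S$ is a constant $\Delta=O(n\log n)$, such that
the following hold as $n\to\infty$.

(a) Every feedback engine with $\fb\le C\Delta/n+1$ on $S$ needs
$\Omega(n^\theta)$ samples.

(b) For every probability measure $\mu$, some $\rho\in S$ has
$\mu\{z:D(\rho\|z)\le C\Delta/n+1\}\le e^{-\Omega(n^\theta)}$.
\end{pro}

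By (a), every constant factor requires a superlinear number of samples, and factor
one cannot be reached with any polynomial overhead. By (b),
Theorem~\ref{thm:cover} is essentially sharp at $s=\infty$. At the probability in
Eq.~\eqref{eq:cover}, the factor $2$ cannot be lowered. At factor $2$, the exponent
$n\Delta$ cannot be replaced by $n^{1-c}\Delta$ for any $c>0$.

\paragraph{Conclusion.---}
We showed that a black box admitting a good collective engine also admits a good
feedback engine. Its mean dissipation is within a constant factor of the
exponential-moment dissipation of the collective engine, up to an arbitrarily small
additive term, and its calibration takes polynomially many copies. In this sense,
the information needed for work extraction can be learned even when the state
cannot.

Three questions remain. We do not know whether the factor $\sqrt L$ in
Theorem~\ref{thm:mean} can be replaced by a constant. We do not know whether every
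factor above one can be reached with a larger polynomial overhead. Finally, our
measurement is neither computationally efficient nor required to be covariant, and
it would be interesting to know what these restrictions cost.

\clearpage
\onecolumngrid
\appendix
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}
\begin{center}{\large\bf Appendices}\end{center}

\section{Engines and divergences}\label{app:model}

\begin{lem}\label{lem:code}
For every $n$-copy engine there is a full-rank state $\sigma$ on $\mH\on$ such
that, for all $\rho$ and all $s\in(0,1]$,
\begin{equation}
D(\rho\on\|\sigma)\le\langle\Sigma\rangle_\rho,\qquad
\Dt_{1+s}(\rho\on\|\sigma)\le\Delta_s(\rho).
\end{equation}
\end{lem}

\begin{proof}
For $y=(E,w)$ put $F_y=\Pi_ET_w$ and $g_y=\tau_Ee^{\beta w}$. The $F_y$ form a
POVM. The operator $\sum_yg_yF_y$ is positive definite and has trace at most one.
Let $\sigma$ be its normalization. Operator monotonicity and the operator Jensen
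inequality give
\[
\log\sigma\ge\sum_y(\log g_y)F_y,\qquad \sigma^{-s}\le\sum_yg_y^{-s}F_y .
\]
Since $\Sigma=\log(\lambda_i/g_y)$, the first inequality proves the first claim.
The second gives
$\Tr[(\rho\on)^{1+s}\sigma^{-s}]\le\langle e^{s\Sigma}\rangle_\rho$. By the
Araki--Lieb--Thirring inequality, the left side is at least
$\exp[s\Dt_{1+s}(\rho\on\|\sigma)]$.
\end{proof}

We also justify the use of designs within Definition~\ref{def:engine}. Let $\mP$ be
the pinching with respect to $H^{\times k}$, and let $\nu_k$ be the number of its
distinct eigenvalues. Let $T_w$ be the spectral projector of
$(\tau^{\otimes k})^{-1}\mP(z^{\otimes k})$ at the eigenvalue $e^{\beta w}$. This
is a $k$-copy engine. Since $\mP(z^{\otimes k})\ge z^{\otimes k}/\nu_k$,
\[
\frac{\beta\langle w\rangle_\rho}{k}
=\frac1k\Tr\rho^{\otimes k}\big[\log\mP(z^{\otimes k})-\log\tau^{\otimes k}\big]
\ge D(\rho\|\tau)-D(\rho\|z)-\frac{\log\nu_k}{k}.
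\]
For $H=0$ one can take $k=1$ with no correction. For a system of $m$ identical
noninteracting qubits, $\nu_k\le km+1$.

\section{Covering by relative entropy balls (Proof of Theorem~\ref{thm:cover})}
\label{app:cover}

A \emph{prior} is a finitely supported distribution $p$ on $S$. We write
$\bar\rho=\E_p\,\rho\on$ and $\chi(p)=\E_pD(\rho\on\|\bar\rho)$. For every state
$\omega$ on $\mH\on$,
\begin{equation}\label{eq:comp}
\E_pD(\rho\on\|\omega)=\chi(p)+D(\bar\rho\|\omega).
\end{equation}
In particular, if $D(\rho\on\|\sigma)\le\Delta$ on $S$, then $\chi(p)\le\Delta$ for
every prior. The first lemma reduces covering statements to statements about
priors.

\begin{lem}\label{lem:minimax}
For each $\rho\in S$ let $B_\rho\subset\mD(\mH)$ be closed. Suppose that for every
prior $p$ some $z$ satisfies $p\{\rho:z\in B_\rho\}\ge\kappa$. Then there is a
probability measure $\mu$ with $\mu(B_\rho)\ge\kappa$ for all $\rho\in S$.
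\end{lem}

\begin{proof}
For a finite subset of $S$ this is von Neumann's minimax theorem, because $z$ then
has finitely many membership patterns. Each set $\{\mu:\mu(B_\rho)\ge\kappa\}$ is
closed in the weakly compact set of probability measures on $\mD(\mH)$. These sets
have the finite intersection property, so they have a common element.
\end{proof}

\subsection{Conditioning on a sequence of operators}

Let $a\in[1,\infty)$ and $1/a+1/\alpha=1$. For a full-rank state $\omega$ define
the weighted Schatten norm
\[
\|M\|_{a,\omega}=\big\|\omega^{\frac1{2a}}M\omega^{\frac1{2a}}\big\|_a .
\]
We have
$e^{\Dt_\alpha(\varphi\|\omega)/a}
=\|\omega^{-\frac1{2a}}\varphi\,\omega^{-\frac1{2a}}\|_\alpha$. Hence duality of
Schatten norms gives, for $M\ge0$,
\begin{equation}\label{eq:dual}
\|M\|_{a,\omega}=\max_{\varphi}\ \Tr[\varphi M]\,
e^{-\Dt_\alpha(\varphi\|\omega)/a},
\end{equation}
where $\varphi$ ranges over states. Data processing for $\Dt_\alpha$ under the
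partial trace~\cite{DPI} then implies
\begin{equation}\label{eq:marg}
\|M\otimes I_B\|_{a,\omega_{AB}}\le\|M\|_{a,\omega_A}.
\end{equation}

Fix a full-rank state $\sigma$ on $\mH\on$. Given positive definite operators
$M_1,\dots,M_k$ on $\mH$, with $0\le k\le n$, put
\begin{equation}\label{eq:zk}
G_k=M_1\otimes\cdots\otimes M_k\otimes I^{\otimes(n-k)},\qquad
\sigma_k=\big(G_k^{1/2}\sigma^{1/a}G_k^{1/2}\big)^a .
\end{equation}
For $k<n$, let $z_k$ be the marginal of $\sigma_k/\Tr\sigma_k$ on copy $k+1$. It
has full rank. For fixed $\sigma$ and $a$, it depends only on $M_1,\dots,M_k$.

\begin{lem}\label{lem:cond}
For every state $\Psi$ on $\mH\on$,
\[
\Tr[\Psi G_k]\le e^{\Dt_\alpha(\Psi\|\sigma)/a}\prod_{j=1}^k\|M_j\|_{a,z_{j-1}} .
\]
\end{lem}

\begin{proof}
Since $XX^\dagger$ and $X^\dagger X$ have the same spectrum,
$\Tr\sigma_k=\|G_k\|_{a,\sigma}^a$. Let $M$ denote $M_j$ acting on copy $j$. Then
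$\sigma_j=(M^{1/2}\sigma_{j-1}^{1/a}M^{1/2})^a$. By Eq.~\eqref{eq:marg},
\[
\Tr\sigma_j=\Tr\sigma_{j-1}\cdot\|M\|^a_{a,\,\sigma_{j-1}/\Tr\sigma_{j-1}}
\le\Tr\sigma_{j-1}\cdot\|M_j\|^a_{a,z_{j-1}} .
\]
As $\Tr\sigma_0=1$, we get $\|G_k\|_{a,\sigma}\le\prod_j\|M_j\|_{a,z_{j-1}}$.
The claim follows from Eq.~\eqref{eq:dual}.
\end{proof}

\subsection{A common witness against a poor design}

We use the following case of the multivariate Golden--Thompson
inequality~\cite[Corollary 3.3]{SBT}, with the average over $y$ weakened to a
supremum. For Hermitian $X_1,X_2,X_3$,
\begin{equation}\label{eq:sbt}
\Tr e^{X_1+X_2+X_3}\le\sup_{y\in\mathbb R}
\Tr\big[e^{X_1}e^{(1+iy)X_2/2}e^{X_3}e^{(1-iy)X_2/2}\big].
\end{equation}

\begin{lem}\label{lem:witness}
For every prior $p$ and every full-rank state $z$,
\[
\sup_{M>0,\ \|M\|_{a,z}=1}\log\E_p\big(\Tr[\rho M]\big)^n
\ge\frac na\,\E_pD(\rho\|z)-\chi(p).
\]
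\end{lem}

\begin{proof}
Call the left side $\Gamma$, and note that
$\E_p(\Tr[\rho M])^n=\Tr[\bar\rho M\on]$. Fix $\rho$ in the support of $p$, a
full-rank state $\omega$ on $\mH$, and $u>0$. Take
\[
X_1=\log(\bar\rho+uI),\qquad X_2=-\tfrac1a\log z\on,\qquad
X_3=\tfrac1a\log\omega\on .
\]
The Gibbs variational principle with the trial state $\rho\on$ gives
\[
\log\Tr e^{X_1+X_2+X_3}\ge
\frac na\big[D(\rho\|z)-D(\rho\|\omega)\big]-D(\rho\on\|\bar\rho).
\]
The right side of Eq.~\eqref{eq:sbt} is $\sup_y\Tr[(\bar\rho+uI)M_y\on]$, where
\[
M_y=z^{-\frac{1+iy}{2a}}\,\omega^{1/a}\,z^{-\frac{1-iy}{2a}}>0 .
\]
The operator $z^{\frac1{2a}}M_yz^{\frac1{2a}}$ is unitarily equivalent to
$\omega^{1/a}$, so $\|M_y\|_{a,z}=1$. Moreover $\Tr M_y$ does not depend on $y$.
Letting $u\to0$ and then $D(\rho\|\omega)\to0$, we obtain
\[
\Gamma\ge\frac naD(\rho\|z)-D(\rho\on\|\bar\rho).
\]
Averaging over $\rho\sim p$ completes the proof.
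\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\alpha=1+s$ and $a=1+1/s$, so that $r=(1+a)\Delta/n$. Since
$D\le\Dt_\alpha$, every prior has $\chi\le\Delta$. Fix a prior $p$. We choose
$M_1,M_2,\dots$ successively, with $\|M_j\|_{a,z_{j-1}}=1$. After $k$ choices, set
\[
Z_k=\E_p\prod_{j=1}^k\big(\Tr[\rho M_j]\big)^n,\qquad
p_k(\rho)=\frac{p(\rho)}{Z_k}\prod_{j=1}^k\big(\Tr[\rho M_j]\big)^n ,
\]
with $Z_0=1$ and $p_0=p$. Lemma~\ref{lem:cond} with $\Psi=\rho\on$ gives
\begin{equation}\label{eq:cap}
\prod_{j=1}^k\big(\Tr[\rho M_j]\big)^n\le e^{n\Delta/a}
\qquad\text{for all }\rho\in S .
\end{equation}

At stage $k<n$, we stop if $\E_{p_k}D(\rho\|z_k)\le r$. Otherwise we apply
Lemma~\ref{lem:witness} to $p_k$ and $z_k$. It provides $M_{k+1}$ with
\[
\log\frac{Z_{k+1}}{Z_k}=\log\E_{p_k}\big(\Tr[\rho M_{k+1}]\big)^n
>\frac{nr}{a}-\Delta=\frac\Delta a .
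\]
If the procedure never stopped, we would have $Z_n>e^{n\Delta/a}$, contradicting
Eq.~\eqref{eq:cap}. Hence it stops at some $k<n$.

At that stage $Z_k\ge1$, so Eq.~\eqref{eq:cap} gives $p_k\le e^{n\Delta}p$.
Markov's inequality gives $p_k\{D(\rho\|z_k)\le r+\eta\}\ge\eta/(r+\eta)$.
Therefore
\[
p\{\rho:D(\rho\|z_k)\le r+\eta\}\ge\frac{\eta}{r+\eta}e^{-n\Delta}.
\]
The sets $B_\rho=\{z:D(\rho\|z)\le r+\eta\}$ are closed by lower semicontinuity,
and Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\section{Learning a design (Proof of Theorem~\ref{thm:main})}\label{app:main}

We use quantum threshold search~\cite[Theorem 1.1]{BO}. Its inputs are observables
$0\le A_1,\dots,A_\ell\le I$, a threshold $t\in[0,1]$, and parameters
$\epsilon,\zeta\in(0,1/2)$. From
$O\big((\log^2\ell+\log\frac1\zeta)\,\epsilon^{-2}\log\frac1\zeta\big)$ copies of
$\rho$, it either returns $j$ with $\Tr[\rho A_j]>t-\epsilon$ or reports that
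$\Tr[\rho A_j]\le t$ for all $j$. The output is wrong with probability at most
$\zeta$. By bisection on $t$ with fresh copies, $O(\log\frac1\epsilon)$ correct
calls find an index whose expectation is within $2\epsilon$ of the maximum.

\begin{lem}\label{lem:learn}
Let $K_0\ge1$ and $\eta\in(0,1]$. Suppose that a probability measure $\mu$, a
full-rank state $z_*$, and a function $r\ge0$ satisfy, for all $\rho\in S$,
\[
\mu\{z:D(\rho\|z)\le r(\rho)\}\ge e^{-K_0},\qquad D(\rho\|z_*)\le K_0 .
\]
Then there is a feedback engine with $\fb(\rho)\le r(\rho)+\eta$ on $S$. It uses
$O(K^4\eta^{-2}\log^2(K/\eta))$ samples, where $K=K_0+\log(4/\eta)$.
\end{lem}

\begin{proof}
Put $u=\eta/4$, $\zeta=u/[K_0+\log(4/u)]$, and $\ell=\lceil e^{K_0}/\zeta\rceil$.
Draw $z_1,\dots,z_\ell$ independently from $\mu$. For a fixed $\rho\in S$, one of
them satisfies $D(\rho\|z_j)\le r(\rho)$, except with probability at most
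$e^{-1/\zeta}\le\zeta$. Define
\[
\bar z=\frac{z_*}2+\frac1{2\ell}\sum_jz_j,\qquad
y_j=e^{-u}z_j+(1-e^{-u})\bar z,\qquad O_j=\log y_j-\log\bar z .
\]
We have $\frac u2\bar z\le y_j\le2\ell\bar z$. Operator monotonicity of the
logarithm gives
\[
\|O_j\|_\infty\le B:=\max\{\log2\ell,\log(2/u)\}=O(K).
\]
It also gives
\[
D(\rho\|y_j)\le D(\rho\|z_j)+u,\qquad D(\rho\|y_j)\le K_0+\log(4/u).
\]

Since $D(\rho\|y_j)=D(\rho\|\bar z)-\Tr[\rho O_j]$, it suffices to maximize
$\Tr[\rho O_j]$. We apply threshold search with bisection to $A_j=(O_j+BI)/2B$,
with $\epsilon=u/4B$ and total failure probability $\zeta$. This takes
$O(\log(K/\eta))$ calls of $O(K^4\eta^{-2}\log(K/\eta))$ copies each. On success it
returns $j$ with $\Tr[\rho O_j]$ within $u$ of the maximum. We output
$\hat z=y_j$. Accounting for both failure events,
\[
\fb(\rho)\le r(\rho)+2u+2\zeta\,[K_0+\log(4/u)]=r(\rho)+\eta .\qedhere
\]
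\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:code} and the next statement.

\begin{thm}\label{thm:mainS}
Let $\sigma$ be a full-rank state on $\mH\on$, $s\in(0,\infty]$, and
$\eta\in(0,1]$. Put $r(\rho)=(2+1/s)\Dt_{1+s}(\rho\on\|\sigma)/n$. If
$\Dt_{1+s}(\rho\on\|\sigma)\le\Delta$ on $S$, then some feedback engine with $N$ as
in Eq.~\eqref{eq:N} has $\fb\le r+\eta$ on $S$. With $nL$ in place of $\Delta$ in
Eq.~\eqref{eq:N}, the same bound can be achieved on all of $\mD(\mH)$.
\end{thm}

\begin{proof}
Put $u=\eta/3$ and $J=\lfloor\Delta/u\rfloor+1$. For $1\le j\le J$, let $S_j$ be
the set of states with $\Dt_{1+s}(\rho\on\|\sigma)\le\Delta$ and $r(\rho)\le ju$.
Theorem~\ref{thm:cover} gives a measure $\mu_j$ with
\[
\mu_j\{z:D(\rho\|z)\le(j+1)u\}\ge\frac{e^{-n\Delta}}{j+1}
\qquad\text{for all }\rho\in S_j .
\]
Let $z_*$ be a one-copy marginal of $\sigma$, so that $D(\rho\|z_*)\le\Delta$ on
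$S$. Let $\mu$ be the uniform mixture of $\mu_1,\dots,\mu_J$ and the point mass at
$z_*$.

If $r(\rho)\le\Delta$, we use the smallest $j$ with $\rho\in S_j$. Otherwise
$D(\rho\|z_*)\le r(\rho)$. In both cases,
\[
\mu\{z:D(\rho\|z)\le r(\rho)+2u\}\ge\frac{e^{-n\Delta}}{(J+1)^2}.
\]
We apply Lemma~\ref{lem:learn} with accuracy $u$ and
$K_0=n\Delta+2\log(J+1)=O(n\Delta+\log(4/\eta))$. This proves the first claim.

For the second claim, take $\Delta=nL$ and $z_*=\tau$. Any state outside
$\bigcup_jS_j$ has $r(\rho)\ge L\ge D(\rho\|\tau)$, so the same argument applies.
\end{proof}

\section{Simulation from the mean dissipation (Proof of Theorem~\ref{thm:mean})}
\label{app:mean}

Throughout this section, $\sigma$ is a full-rank state with
\begin{equation}\label{eq:meanhyp}
D(\rho\on\|\sigma)\le n\delta\qquad\text{for all }\rho\in S .
\end{equation}
Lemma~\ref{lem:code} provides such a state, and we use nothing else about the
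engine. We write $F(X,Y)=\|\sqrt X\sqrt Y\|_1^2$ for positive semidefinite $X,Y$.

We need two known results. The substate theorem~\cite{JN}, at fidelity $1/2$, gives
for each $\rho\in S$ a state $\Psi_\rho$ with
\begin{equation}\label{eq:substate}
F(\rho\on,\Psi_\rho)\ge\tfrac12,\qquad \Psi_\rho\le e^{2n\delta+3}\sigma .
\end{equation}
Next, let $E_x(\rho\|\omega)=\max_P\Tr[P(\rho-x\omega)]$, where $P$ ranges over
projectors. Frenkel's formula~\cite{Frenkel} for states reads
$D(\rho\|\omega)=\int_1^\infty[E_x(\rho\|\omega)/x+E_x(\omega\|\rho)/x^2]\,dx$.
It implies
\begin{equation}\label{eq:frenkel}
D(\rho\|\omega)\le1+\int_1^\infty E_x(\rho\|\omega)\,\frac{dx}x .
\end{equation}

\subsection{Conditioning the smoothed state}

The state $\Psi_\rho$ need not be a product, so conditioning on one copy affects
the others. The next lemma describes the effective state of the following copy.

\begin{lem}\label{lem:uhl}
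Let $\Omega_{AB}\ge0$, and let $\rho_A,\varphi_B$ be states with
$f=F(\rho\otimes\varphi,\Omega)>0$. There is $\xi\ge0$ on $A$ with
$F(\rho,\xi)\ge1$ such that, for all $M\ge0$,
\[
F\big(\varphi,\Tr_A[(M\otimes I)\Omega]\big)\ge f\,\Tr[\xi M].
\]
\end{lem}

\begin{proof}
By Uhlmann's theorem, choose purifications $|\rho\rangle_{AA'}$,
$|\varphi\rangle_{BB'}$, and $|\Omega\rangle_{AA'BB'}$ with
$|\langle\rho,\varphi|\Omega\rangle|^2=f$. Let
$|\xi\rangle_{AA'}=f^{-1/2}\langle\varphi|\Omega\rangle$, and let $\xi$ be its
marginal on $A$. Since $|\langle\rho|\xi\rangle|=1$, we have $F(\rho,\xi)\ge1$. The
$BB'$ marginal of $M^{1/2}|\Omega\rangle$ has fidelity
$\|\langle\varphi|M^{1/2}|\Omega\rangle\|^2=f\Tr[\xi M]$ with $|\varphi\rangle$.
Tracing out $B'$ cannot decrease the fidelity.
\end{proof}

We next find a common witness that survives perturbations of the states. For
$\gamma\in(0,1]$, put
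\[
g=\frac{2(\delta+5)}{\gamma}\ge10 .
\]

\begin{lem}\label{lem:robust}
Let $p$ be a prior. For each $\rho$ in its support, let $P_\rho$ be a projector
with $\Tr[\rho P_\rho]\ge\gamma$, and let $\hat\xi_\rho$ be a state with
$F(\rho,\hat\xi_\rho)\ge1-\gamma/4$. Then for some $\rho'$ in the support, the
operator $M=I+e^gP_{\rho'}$ satisfies
\[
p\{\rho:\Tr[\hat\xi_\rho M]\ge2\}\ge e^{-gn}.
\]
\end{lem}

\begin{proof}
Put $\omega_\rho=(1-e^{-g})\hat\xi_\rho+e^{-g}\rho$. Monotonicity of the fidelity
under a binary measurement gives, for every projector $P$,
\[
\sqrt{\Tr[\rho P]}\le\sqrt{\Tr[\hat\xi_\rho P]}+\sqrt{1-F(\rho,\hat\xi_\rho)} .
\]
Hence $\Tr[\rho P]\le2\Tr[\hat\xi_\rho P]+\gamma/2$. It follows that
$E_x(\rho\|\omega_\rho)\le\gamma/2$ for $x\ge4$. Also $E_x(\rho\|\omega_\rho)=0$
for $x\ge e^g$. Equation~\eqref{eq:frenkel} gives
\[
D(\rho\|\omega_\rho)\le1+\log4+\gamma g/2\le2.4+\gamma g/2 .
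\]
Let $\bar\omega=\E_p\,\omega_\rho\on$. By Eq.~\eqref{eq:comp} and joint convexity,
\[
\E_pD(\rho\on\|\bar\omega)\le n(\delta+2.4+\gamma g/2).
\]

We now use the variational inequality
$\log\Tr[\bar\omega G]\ge\Tr[\varphi\log G]-D(\varphi\|\bar\omega)$, with
$\varphi=(\rho')\on$ and $G=(I+e^gP_{\rho'})\on$. Here
$\Tr[\varphi\log G]\ge n\gamma g$. Averaging over $\rho'\sim p$ shows that some
$M=I+e^gP_{\rho'}$ satisfies
\[
\E_p\big(\Tr[\omega_\rho M]\big)^n\ge e^{n(\gamma g/2-\delta-2.4)}
=e^{2.6n}\ge13^n .
\]
Since $\Tr[\omega_\rho M]\le2e^g$,
\[
p\{\Tr[\omega_\rho M]\ge3\}\ge\frac{13^n-3^n}{(2e^g)^n}\ge e^{-gn}.
\]
Finally, $\Tr[\omega_\rho M]\le\Tr[\hat\xi_\rho M]+1$, which proves the claim.
\end{proof}

\subsection{A cover in terms of hypothesis testing}

\begin{pro}\label{pro:testcover}
Assume Eq.~\eqref{eq:meanhyp}. Let $\gamma\in(0,1]$ and $n\ge20/\gamma$, and put
$b=13(\delta+5)$ and $R=b^2/\gamma^2$. Let $B_\rho$ be the set of states $z$ such
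that every projector $P$ with $\Tr[\rho P]\ge\gamma$ has $\Tr[zP]\ge e^{-R}$. There
is a probability measure $\mu$ with $\mu(B_\rho)\ge e^{-2gn^2}$ for all
$\rho\in S$.
\end{pro}

\begin{proof}
Fix a prior $p$. We use the construction of Eq.~\eqref{eq:zk} with $a=20g$. Note
that $R\ge2ag$. After $M_1,\dots,M_k$ have been chosen, define
\[
f_k(\rho)=F\big(\rho^{\otimes(n-k)},\Tr_{1,\dots,k}[G_k\Psi_\rho]\big).
\]
We construct sets $U_0\supset U_1\supset\cdots$, starting from the support of $p$,
such that
\begin{equation}\label{eq:inv}
p(U_k)\ge\big(e^{-gn}/3\big)^k,\qquad
f_k\ge\tfrac12(1+\gamma/4)^k\ \text{ on }U_k,\qquad
\|M_j\|_{a,z_{j-1}}\le1+e^{-g}\ \ (j\le k).
\end{equation}
For $k=0$ this follows from Eq.~\eqref{eq:substate}.

Let $k<n$. For each $\rho\in U_k$, Lemma~\ref{lem:uhl} gives $\xi_\rho$ with
$F(\rho,\xi_\rho)\ge1$ such that
$f_{k+1}(\rho)\ge f_k(\rho)\Tr[\xi_\rho M_{k+1}]$ for any choice of $M_{k+1}$. In
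particular $\Tr\xi_\rho\ge1$. At least one of the following three subsets carries a
third of the weight of $U_k$.

\emph{(i) The states with $z_k\in B_\rho$.} In this case we stop.

\emph{(ii) The states with $\Tr\xi_\rho\ge1+\gamma/4$.} We take this set as
$U_{k+1}$ and put $M_{k+1}=I$. Equation~\eqref{eq:inv} is preserved.

\emph{(iii) The remaining states.} For each of them,
$\hat\xi_\rho=\xi_\rho/\Tr\xi_\rho$ has $F(\rho,\hat\xi_\rho)\ge1-\gamma/4$, and
there is a projector $P_\rho$ with $\Tr[\rho P_\rho]\ge\gamma$ and
$\Tr[z_kP_\rho]<e^{-R}$. We apply Lemma~\ref{lem:robust} to $p$ conditioned on this
set. It gives $M_{k+1}=I+e^gP$, with $P=P_{\rho'}$, and a subset $U_{k+1}$ of
relative weight at least $e^{-gn}$ on which $\Tr[\xi_\rho M_{k+1}]\ge2$. The
Araki--Lieb--Thirring inequality gives
$\|P\|_{a,z_k}^a=\Tr(Pz_k^{1/a}P)^a\le\Tr[z_kP]$. Hence
\[
\|M_{k+1}\|_{a,z_k}\le1+e^{g-R/a}\le1+e^{-g},
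\]
and Eq.~\eqref{eq:inv} is again preserved.

Suppose that the procedure never stops, and take $\rho\in U_n$. Then
$f_n(\rho)=\Tr[\Psi_\rho G_n]$. We use Lemma~\ref{lem:cond},
Eq.~\eqref{eq:substate}, and $\Dt_\alpha\le D_{\max}$ to get
\[
\log f_n(\rho)\le\frac{2n\delta+3}{a}+ne^{-g}
\le\frac{n\gamma}{20}+\frac{n\gamma}{20}.
\]
On the other hand, $\log(1+\gamma/4)\ge\gamma/5$ and $n\gamma\ge20$. So
Eq.~\eqref{eq:inv} gives
\[
\log f_n(\rho)\ge\frac{n\gamma}5-\log2\ge\frac{3n\gamma}{20},
\]
a contradiction.

Thus case (i) occurs at some $k<n$, and
$p\{\rho:z_k\in B_\rho\}\ge3^{-n}e^{-gn^2}\ge e^{-2gn^2}$. The sets $B_\rho$ are
closed, so Lemma~\ref{lem:minimax} applies.
\end{proof}

\subsection{From tests to relative entropy}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $b=13(\delta+5)$. If $\sqrt L\le b$, the design $\tau$ already gives
$D(\rho\|\tau)\le L\le b\sqrt L$. Otherwise let $J\ge1$ be the smallest integer
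with $2^Jb\ge\sqrt L$, so that $2^Jb\le2\sqrt L$.

Replacing $\sigma$ by a tensor power preserves Eq.~\eqref{eq:meanhyp} with the same
$\delta$. We may therefore work with a multiple $n'$ of $n$ satisfying
$20\cdot2^J\le n'\le n+\sqrt L$. For $1\le j\le J$, draw $z_j$ independently from
the measure of Proposition~\ref{pro:testcover} with $\gamma=2^{-j}$. The
corresponding parameters are $R_j=4^jb^2$ and $g_j=2^{j+1}(\delta+5)$, and
$\sum_jg_j\le\sqrt L$. For any $\rho\in S$, all $J$ draws lie in their respective
sets $B_\rho$ with probability at least $e^{-K_0}$, where
\[
K_0=2\sqrt L\,(n+\sqrt L)^2 .
\]

Put
\[
z=\big(\tfrac12+2^{-J-1}\big)\tau+\sum_{j=1}^J2^{-j-1}z_j,\qquad
x_j=2^{j+1}e^{R_j},
\]
and note that $\log x_j\le2R_j$. Suppose that all draws are successful. For
$x\ge x_j$, every projector with $\Tr[\rho P]\ge2^{-j}$ has $x\Tr[zP]\ge1$. Hence
$E_x(\rho\|z)\le2^{-j}$. For $x\ge x_J$ we have $xz\ge e^L\tau\ge I$, so
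$E_x(\rho\|z)=0$. Equation~\eqref{eq:frenkel} gives
\[
D(\rho\|z)\le1+\sum_{j=0}^{J-1}2^{-j}\cdot2R_{j+1}
=1+8b^2(2^J-1)\le16\,b\sqrt L=208(\delta+5)\sqrt L .
\]
We apply Lemma~\ref{lem:learn} to the law of $z$, with $z_*=\tau$ and $\eta=1$.
This proves Eq.~\eqref{eq:mean} with $O(K_0^4\log^2K_0)$ samples.
\end{proof}

\section{Guaranteed work (Proof of Corollary~\ref{cor:work})}\label{app:work}

Let $T$ satisfy Eq.~\eqref{eq:test}.

(a) Put $f=\sup_{\rho\in S}D_{\max}(\rho\|\tau)$, $\alpha=1+s$, and $a=1+1/s$. The
operator
\[
\tfrac12\big[e^{\beta W}T\tau\on T+(I-T)\tau\on(I-T)\big]
\]
has trace at most one and is at least $\tau\on/4$. Let $\sigma$ be its
normalization. For $\rho\in S$ we have $\rho\on\le2X_1+2X_2$, where
\[
X_1=T\rho\on T\le2e^{nf-\beta W}\sigma,\qquad
X_2=(I-T)\rho\on(I-T)\le2e^{nf}\sigma .
\]
Moreover $\Tr X_1\le1$ and $\Tr X_2\le\varepsilon$.

The norm $\mathcal N(X)=\|\sigma^{-\frac1{2a}}X\sigma^{-\frac1{2a}}\|_\alpha$ is
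monotone on positive operators. If $0\le X\le c\sigma$, then
$\Dt_\alpha\le D_{\max}$ gives $\mathcal N(X)\le(\Tr X)^{1/\alpha}c^{1/a}$. For
finite $s$ we have $\varepsilon^{1/\alpha}\le e^{-\beta W/a}$, and for $s=\infty$
we have $X_2=0$. So both $\mathcal N(X_1)$ and $\mathcal N(X_2)$ are at most
$(2e^{nf-\beta W})^{1/a}$. Therefore
\[
\Dt_\alpha(\rho\on\|\sigma)=a\log\mathcal N(\rho\on)
\le nf-\beta W+(2a+1)\log2\le n\delta ,
\]
and Theorem~\ref{thm:mainS} applies.

(b) Put $G=I+e^{\beta W}T$, and let $\sigma$ be the normalization of
$\exp(\log\tau\on+\log G)$. By the Golden--Thompson inequality, the normalizing
constant is at most $\Tr[\tau\on G]\le2$. Concavity of the logarithm gives
$\log G\ge\beta W\,T$. Hence
\[
D(\rho\on\|\sigma)\le nD(\rho\|\tau)-(1-\varepsilon)\beta W+\log2\le n\delta .
\]
This is Eq.~\eqref{eq:meanhyp}, so Appendix~\ref{app:mean} applies. \qed

\section{Necessity of the overhead (Proof of Proposition~\ref{pro:lower})}
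\label{app:lower}

Let $\Pi$ project onto the symmetric subspace of $\mH\on$, whose dimension is
$d_n=\binom{n+d-1}{n}$. Consider the engine that yields $\beta w=\log(d^n/2d_n)$ on
$\Pi$ and $\beta w=-\log2$ on $I-\Pi$. It satisfies Definition~\ref{def:engine}. On
every pure state its entropy production equals $\Delta=\log(2d_n)$. The state
$\sigma=\frac12(\Pi/d_n+I/d^n)$ also satisfies the hypothesis of
Theorem~\ref{thm:cover} with $s=\infty$ and this $\Delta$.

Since $d_n\le[e(n+d)/n]^n$, we have $\Delta/n\le(\theta-1)\log n+O(1)$. As
$C(\theta-1)<\theta$, there is $c\in(0,1)$ such that, for large $n$,
\[
C\Delta/n+1\le(1-c)\log d .
\]
In the rest of the proof, $\psi$ is a Haar random pure state.

(a) Let $Y$ be an effect of the measurement on $N$ copies. We may take $Y$ to be
supported on the symmetric subspace. The average of $\psi^{\otimes(N+1)}$ is
proportional to the symmetric projector on $N+1$ copies. Expanding this projector
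over the transpositions that involve the last copy gives
\[
\E\big[\Tr[Y\psi^{\otimes N}]\,\psi\big]\ \propto\ (\Tr Y)\,I+\sum_{j=1}^NY_j ,
\]
where $Y_j\ge0$ is the marginal of $Y$ on copy $j$. So, conditioned on any outcome,
the mean of $\psi$ is $\omega=(I+N\varphi)/(d+N)$ for some state $\varphi$. The
conditional mean of $D(\psi\|\hat z)$ is then
\[
-\Tr[\omega\log\hat z]\ge-\Tr[\omega\log\omega]\ge\frac{d}{d+N}\log d ,
\]
by concavity of the entropy. Thus $\fb\le(1-c)\log d$ on $S$ forces $N\ge cd$.

(b) Fix $z$, and let $Q$ project onto its eigenvalues that are at least
$d^{-(1-c/2)}$. The rank $q$ of $Q$ is at most $d^{1-c/2}$, and hence at most
$cd/8$ for large $n$. We have
\[
D(\psi\|z)\ge(1-c/2)\big(1-\Tr[\psi Q]\big)\log d .
\]
So $D(\psi\|z)\le(1-c)\log d$ implies $\Tr[\psi Q]\ge c/2$. For
$j=\lfloor cd/8\rfloor$,
\[
\E\big(\Tr[\psi Q]\big)^j=\prod_{i=0}^{j-1}\frac{q+i}{d+i}\le(c/4)^j .
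\]
By Markov's inequality, the event $D(\psi\|z)\le(1-c)\log d$ has probability at
most $2^{-j}$. Averaging over $z\sim\mu$, we find a pure state $\psi$ with
\[
\mu\{z:D(\psi\|z)\le(1-c)\log d\}\le2^{-j}=e^{-\Omega(n^\theta)}.
\]
This completes the proof. \qed

\end{document}
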